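\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Three Tier Optimality\\ in Private Market Investing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Keppo and Li that three payment levels suffice to reward an agent who screens an investment. Their model has two states, two reports, finitely many returns, risk neutral parties, and nonnegative payments. Given any contract, we move its payments to the two returns with extreme likelihood ratios, and then cancel the part that does not depend on the report. At most two positive payments remain, incentives are unchanged, and expected pay does not rise. The argument uses no linear program, first-order condition, or convexity of the effort cost. We also prove that an optimal contract exists when the cost is continuous and ties are broken in the principal's favor; without continuity, existence can fail. The same reduction yields their threshold theorem for symmetric environments with monotone likelihood ratios.
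\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper revisits the design of pay for an agent who screens investments on behalf of a principal. In the model of \citet{KeppoLi2025}, the agent privately chooses the accuracy of a costly signal about a binary state and then recommends investing or passing. Her pay depends on the recommendation and on the return, which takes finitely many values and is observed after either decision. The main theorem of that paper states that some optimal contract has three tiers: zero and at most two positive rewards.

The original proof, the only one we know of, fixes a target accuracy and expresses the agent's choice through a first-order condition and two incentive constraints. A basic solution of the resulting linear program can have three positive variables, one more than the theorem can afford. The proof removes the extra variable by a case analysis of which constraints bind, with a second linear program for costs that are linear up to the target. We avoid all of this by never solving the agent's problem. We change the contract so that her whole objective shifts by a constant.

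The paper provides three things:
\begin{enumerate}
\item[$(i)$] A two step reduction that turns any contract in this model into a three tier contract with the same incentives and weakly lower expected pay. It works for every cost function, and it locates the rewards at the two returns with extreme likelihood ratios.
\item[$(ii)$] A proof that an optimal contract exists when the cost is continuous and ties favor the principal. The original proof takes existence as given. An increasing convex cost can be discontinuous only by jumping at perfect accuracy, and we show that such a jump can leave no optimal contract at all.
\item[$(iii)$] A short derivation of the second theorem of Keppo and Li. In symmetric environments with the monotone likelihood ratio property (MLRP), a threshold contract is optimal whenever an optimal contract exists.
\end{enumerate}

\subsection{Literature}
\label{subsec:literature}
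The model and the three tier and threshold theorems are due to \citet{KeppoLi2025}, as is the idea of averaging a contract with its mirror image, which we use for the threshold theorem. Our two steps draw on two other literatures. No result from any of these papers is needed in the proofs.

\paragraph{Elicitation and information acquisition.}
Contracts that reward costly learning are studied by \citet{LiEtAl2022}, \citet{WhitmeyerZhang2022}, and \citet{Wu2024}, among others. The closest work in method is \citet{Xia2025b}, where an expert is paid on a noisy observation of the state. Working with smooth information costs, Xia decomposes the contracts that implement a given experiment into an incentive part, bonuses independent of the report, and side bets with zero mean in each state. The last two parts do not affect incentives, and they are exactly what our two steps adjust. For two states and two observations, Xia also finds that it is optimal to pay only when the report and the observation agree.

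\paragraph{Moral hazard and likelihood ratios.}
Minimizing the cost of a target action, as Keppo and Li do, goes back to \citet{GrossmanHart1983}. It is also well known that a risk neutral agent with limited liability is best paid where likelihood ratios are extreme; see \citet{Innes1990} and the two action case in \citet{DuttingEtAl2019}. \citet{Xia2025a} compares performance measures through the cone of state-contingent expected payments that they generate. Our first step is the observation that, with two states, this cone has two generators. The ingredients are therefore familiar. The contribution here is to show that, used in sequence, they prove the three tier theorem in a few lines.

\section{Model}
\label{sec:model}
We recall the model of \citet{KeppoLi2025}. A principal chooses between a safe return of $1$ and a risky return $v$. The state is $h$ with probability $p\in[0,1]$ and $l$ otherwise. In state $\theta\in\{l,h\}$, the risky return has probability mass function $f_\theta\in\mathbb{R}^n_+$ on the values $0\le v_1<\dots<v_n$ and has mean $\mu_\theta$, where $\mu_l<1<\mu_h$. Each $v_i$ has positive probability in at least one state. We write $q=(1-p)f_l+pf_h$ for the prior distribution of the return.

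The agent chooses an accuracy $\gamma\in[\frac12,1]$ and sees a signal in $\{\sigma_l,\sigma_h\}$. Given the state, the signal is independent of $v$ and matches the state with probability $\gamma$. A \emph{cost function} is any $c:[\frac12,1]\to\mathbb{R}_+$ with $c(\frac12)=0$. Keppo and Li assume that $c$ is increasing and convex. We need neither property, and we use the following assumption only for existence.

\begin{assumption}[Continuity]\label{asp:cont}
The cost function $c$ is continuous on $[\frac12,1]$.
\end{assumption}

A principal who learns the signal and invests optimally earns
\[
V(\gamma)=\sum_{\sigma\in\{\sigma_l,\sigma_h\}}\max\big\{\Pr\nolimits_\gamma[\sigma],\ \mathbb{E}_\gamma[v\,\mathbf{1}_\sigma]\big\},
\]
where $\mathbf{1}_\sigma$ indicates that the signal is $\sigma$. Both arguments of each maximum are affine in $\gamma$, so $V$ is continuous. Also, $1\le V\le\mu_h$.

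\subsection{Contracts}
A contract is a pair $r=(r_l,r_h)$ of vectors in $\mathbb{R}^n_+$. It pays $r_{s,i}$ when the report is $\sigma_s$ and the return is $v_i$. With accuracy $\gamma$, truthful reporting earns
\[
A_\gamma(r)=(1-p)\,f_l\cdot\big(\gamma r_l+(1-\gamma)r_h\big)+p\,f_h\cdot\big(\gamma r_h+(1-\gamma)r_l\big).
\]
The agent can also reverse her signal or send a constant report, so her expected pay is
\begin{equation}\label{eq:T}
T(\gamma;r)=\max\big\{A_\gamma(r),\ A_{1-\gamma}(r),\ q\cdot r_l,\ q\cdot r_h\big\}.
\end{equation}
Her set of best responses is
\[
\Gamma(r)=\arg\max_{\gamma\in[1/2,1]}\ \{T(\gamma;r)-c(\gamma)\}.
\]
A pair $(r,\gamma)$ is \emph{optimal} if it maximizes the profit $V(\gamma)-T(\gamma;r)$ subject to $\gamma\in\Gamma(r)$, and we then call $r$ an optimal contract. Thus ties are broken in the principal's favor, as they are by the weak incentive constraints of Keppo and Li.

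\section{Optimal Contracts}
\label{sec:optimal}
The contracts of interest use very few payment levels.

\begin{definition}[Three tier contract]
A contract is a three tier contract if its entries take at most two distinct positive values.
\end{definition}

Let $v_a$ minimize and $v_b$ maximize the likelihood ratio $f_{h,i}/f_{l,i}\in[0,\infty]$. Since $f_l\ne f_h$, we have $a\ne b$. These two returns are the strongest evidence for the low state and the high state. A bonus on any other return can be imitated, in both states at once, by bonuses on these two. Moreover, money that the agent receives whatever she reports gives her no reason to learn.

\begin{theorem}[Three tier optimality]\label{thm:three}
Let $c$ be any cost function.
\begin{enumerate}
\item[$(i)$] For every contract $r$, there are a three tier contract $r'$ and a constant $\kappa\ge0$ such that
\[
T(\gamma;r')=T(\gamma;r)-\kappa\qquad\text{for all }\gamma\in[\tfrac12,1].
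\]
The contract $r'$ pays only at $v_a$ and $v_b$, and at each of them for at most one report. If $r$ is optimal, then so is $r'$.
\item[$(ii)$] Under Assumption~\ref{asp:cont}, an optimal contract exists. Hence there exists an optimal three tier contract.
\end{enumerate}
\end{theorem}

The proof (see Appendix~\ref{apx:proofs}) builds $r'$ in two steps.
\begin{enumerate}
\item \textbf{Move.} Shift all payments to $v_a$ and $v_b$, preserving the expected pay for each report in each state. At most four positive payments remain.
\item \textbf{Cancel.} At each return, subtract the smaller of the two payments from both. At most two positive payments remain.
\end{enumerate}
Part $(ii)$ is a routine compactness argument.

Theorem~\ref{thm:three} gives Theorem~1 of \citet{KeppoLi2025} for every increasing convex cost for which an optimal contract exists. Such a cost is automatically continuous on $[\frac12,1)$, so part $(ii)$ supplies existence unless the cost jumps at $\gamma=1$. Their statement does not explicitly exclude this jump, although their proof differentiates $c$ and starts from an optimal contract. Appendix~\ref{apx:jump} shows that the exception is real.

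\subsection{Symmetric Environments with MLRP}
An environment is \emph{symmetric} if $p=\frac12$ and, for some $\hat v$, we have $f_l(\hat v-\delta)=f_h(\hat v+\delta)$ for all real $\delta$. Reflection about $\hat v$ then reverses the list $v_1,\dots,v_n$, so
\begin{equation}\label{eq:sym}
f_{l,i}=f_{h,n+1-i}\qquad\text{for all }i.
\end{equation}

\begin{assumption}[MLRP]\label{asp:mlrp}
The ratio $f_{h,i}/f_{l,i}$ is nondecreasing in $i$.
\end{assumption}

\begin{definition}[Threshold contract]
A threshold contract with bonus $r^*\ge0$ and thresholds $\underline v,\bar v\ge 0$ pays $r^*$ for report $\sigma_l$ when $v\le\underline v$, pays $r^*$ for report $\sigma_h$ when $v\ge\bar v$, and otherwise pays nothing.
\end{definition}

\begin{theorem}[Threshold optimality]\label{thm:threshold}
Consider a symmetric environment that satisfies Assumption~\ref{asp:mlrp}. If an optimal contract exists, as it does under Assumption~\ref{asp:cont}, then some threshold contract with $\underline v=v_1$ and $\bar v=v_n$ is optimal.
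\end{theorem}

Each hypothesis has one role. MLRP places the two extreme likelihood ratios at the lowest and highest returns, and symmetry makes the two rewards equal.

\section{Numerical Example}
\label{sec:numerical}
We illustrate the reduction in the environment of \citet[Section~4]{KeppoLi2025}, which has $p=\frac12$, returns $(0,1,2)$, and
\[
f_l=\tfrac15(3,1,1),\qquad f_h=\tfrac15(1,1,3).
\]
In either state, a payment of $4$ at the middle return is worth as much as a payment of $1$ at each extreme return. Table~\ref{tab:example} follows a contract with six payment levels through the construction.

\begin{table}[ht]
\caption{Reducing six payment levels to three, and then to a threshold contract.}
\label{tab:example}
\centering
\small
\begin{tabular}{lccc}
\toprule
Contract & $r_l$ & $r_h$ & $5\,T(\gamma;r)$\\
\midrule
Initial & $(7,4,0)$ & $(1,8,6)$ & $\max\{14+12\gamma,\ 22\}$\\
After moving & $(8,0,1)$ & $(3,0,8)$ & $\max\{14+12\gamma,\ 22\}$\\
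After canceling & $(5,0,0)$ & $(0,0,7)$ & $\max\{6+12\gamma,\ 14\}$\\
Averaged with its mirror image & $(6,0,0)$ & $(0,0,6)$ & $6+12\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interpretation.}
Moving changes nothing in expectation, but it exposes a common payment of $(3,0,1)$. Canceling this payment saves $\kappa=\frac85$ at every accuracy. The last row shows the extra step behind Theorem~\ref{thm:threshold}: averaging keeps the pay for truthful reporting and lowers the pay for the best constant report.

\section{Conclusion}
Three tier optimality in this model follows from counting. With two states, payments need only two returns. With two reports, at most one payment survives cancellation at each of them. The effort cost matters for the size of the rewards and for the existence of an optimum, but it plays no part in the count.

\paragraph{Managerial implications.}
Within the model, a firm can simplify an existing scheme without knowing what due diligence costs its agent. The two return distributions are enough to compute a three tier replacement that provides the same incentives at no greater expected cost.

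\begin{thebibliography}{9}

\bibitem[D\"utting et~al.(2019)]{DuttingEtAl2019}
D\"utting, P., Roughgarden, T., and Talgam-Cohen, I. (2019).
Simple versus optimal contracts.
In \emph{Proceedings of the 2019 ACM Conference on Economics and Computation}. Full version: arXiv:1808.03713.

\bibitem[Grossman and Hart(1983)]{GrossmanHart1983}
Grossman, S.~J. and Hart, O.~D. (1983).
An analysis of the principal-agent problem.
\emph{Econometrica}, 51(1):7--45.

\bibitem[Innes(1990)]{Innes1990}
Innes, R.~D. (1990).
Limited liability and incentive contracting with ex-ante action choices.
\emph{Journal of Economic Theory}, 52(1):45--67.

\bibitem[Keppo and Li(2025)]{KeppoLi2025}
Keppo, J. and Li, Y. (2025).
Three tiers and thresholds: Incentives in private market investing.
arXiv:2512.19405.

\bibitem[Li et~al.(2022)]{LiEtAl2022}
Li, Y., Hartline, J.~D., Shan, L., and Wu, Y. (2022).
Optimization of scoring rules.
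In \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}, pages 988--989.

\bibitem[Whitmeyer and Zhang(2022)]{WhitmeyerZhang2022}
Whitmeyer, M. and Zhang, K. (2022).
Buying opinions.
arXiv:2202.05249.

\bibitem[Wu(2024)]{Wu2024}
Wu, F. (2024).
Incentivizing information acquisition.
arXiv:2410.13978.

\bibitem[Xia(2025a)]{Xia2025a}
Xia, Z. (2025a).
Comparisons of experiments in moral hazard problems.
arXiv:2507.12476.

\bibitem[Xia(2025b)]{Xia2025b}
Xia, Z. (2025b).
Expert incentives under partially contractible states.
arXiv:2508.10170.

\end{thebibliography}

\appendix
\section{Proofs of Optimal Contracts}
\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We begin with part $(i)$.

\paragraph{Move.}
The vectors $u_i=(f_{l,i},f_{h,i})$ lie in the nonnegative quadrant, and their slopes lie between those of $u_a$ and $u_b$. Each is therefore a nonnegative combination of $u_a$ and $u_b$. Hence, for each report $s\in\{l,h\}$, there are $x_s,y_s\ge0$ with
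\[
(f_l\cdot r_s,\ f_h\cdot r_s)=\sum_i r_{s,i}\,u_i=x_su_a+y_su_b.
\]
Replace $r_s$ by the vector that pays $x_s$ at $v_a$, $y_s$ at $v_b$, and zero elsewhere. This preserves the four numbers $f_\theta\cdot r_s$, so it preserves $T$.

\paragraph{Cancel.}
Let $m$ be the coordinatewise minimum of the new vectors $r_l$ and $r_h$, and set $r'=(r_l-m,\,r_h-m)$. This contract is nonnegative. It has at most one positive entry at $v_a$, at most one at $v_b$, and no others, so it has three tiers. Each of the four terms in \eqref{eq:T} falls by $\kappa=q\cdot m\ge0$. Thus $T(\cdot\,;r')=T(\cdot\,;r)-\kappa$, which gives $\Gamma(r')=\Gamma(r)$ and weakly higher profit at every best response. This proves $(i)$.

\paragraph{Existence.}
If $p\in\{0,1\}$, then $V$ is constant and the zero contract is optimal. Otherwise every entry of $q$ is positive. Let $K$ be the set of pairs $(r,\gamma)$ with $\gamma\in\Gamma(r)$ and $T(\gamma;r)\le\mu_h$. It is closed because $T$ and $c$ are continuous, and it is bounded because $q\cdot r_s\le T(\gamma;r)$ for both reports. It contains $(0,\frac12)$, whose profit is positive, whereas feasible pairs outside $K$ have negative profit. Profit is continuous, so it attains a maximum on $K$, and a maximizer is optimal. Applying $(i)$ to it proves $(ii)$.
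\end{proof}

\begin{remark}[Truthful reporting]\label{rem:truth}
Let $(r,\gamma^*)$ be optimal. If $c(\gamma^*)=0$, then $\gamma^*\in\Gamma(0)$, so $(0,\gamma^*)$ is optimal too. If $c(\gamma^*)>0$, comparing $\gamma^*$ with $\frac12$ gives $T(\gamma^*;r)>T(\frac12;r)\ge q\cdot r_s$ for both reports, so
\begin{equation}\label{eq:informative}
T(\gamma^*;r)=\max\{A_{\gamma^*}(r),\ A_{1-\gamma^*}(r)\}.
\end{equation}
Exchanging $r_l$ and $r_h$ swaps these two terms and leaves $T$ unchanged. In either case, the optimal three tier contract can be chosen so that the agent is willing to report truthfully.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By MLRP we may take $a=1$ and $b=n$. Theorem~\ref{thm:three} then gives an optimal pair $(r,\gamma^*)$ in which $r$ pays only at $v_1$ and $v_n$. By Remark~\ref{rem:truth}, either the zero contract is optimal, and it is a threshold contract with $r^*=0$, or \eqref{eq:informative} holds. Assume the latter.

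Define the mirror image $\tilde r$ by $\tilde r_{l,i}=r_{h,n+1-i}$ and $\tilde r_{h,i}=r_{l,n+1-i}$, and let $\bar r=\frac12(r+\tilde r)$. By \eqref{eq:sym} and $p=\frac12$, mirroring preserves $A_\gamma$ and $A_{1-\gamma}$ and swaps $q\cdot r_l$ with $q\cdot r_h$. Passing from $r$ to $\bar r$ therefore preserves the first two terms of \eqref{eq:T} and replaces the last two by their average. So $T(\gamma;\bar r)\le T(\gamma;r)$ for all $\gamma$, with equality at $\gamma^*$ by \eqref{eq:informative}. It follows that $\gamma^*\in\Gamma(\bar r)$ and that $(\bar r,\gamma^*)$ is optimal.

The only entries of $\bar r$ that can be positive are $x=\bar r_{l,1}=\bar r_{h,n}$ and $y=\bar r_{h,1}=\bar r_{l,n}$. Exchanging the two reports if necessary, assume $x\ge y$. The canceling step preserves optimality and leaves the threshold contract with $r^*=x-y$, $\underline v=v_1$, and $\bar v=v_n$.
\end{proof}

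\section{Nonexistence with a Discontinuous Cost}
\label{apx:jump}
Take the environment of Section~\ref{sec:numerical} and write $t=\gamma-\frac12$, so that $V(\gamma)=1+\frac25t$. Let $c(\gamma)=t^2/15$ for $\gamma<1$, and let $c(1)=1$. This cost is increasing and convex on $[\frac12,1]$. We show that no contract is optimal.

If one were, then by Theorem~\ref{thm:threshold} some threshold contract with $\underline v=0$ and $\bar v=2$ would be optimal. Such a contract has $T(\gamma;r)=\frac25r^*(1+t)$. Inducing $t=0$ gives profit at most $1$. Inducing $t=\frac12$ requires expected pay of at least $c(1)=1$, so it gives profit at most $\frac15$. For $0<t<\frac12$, the agent's first-order condition forces $r^*=t/3$. This bonus does induce $t$, because her objective is concave for $\gamma<1$, nonnegative at $\gamma=\frac12$, and negative at $\gamma=1$. The resulting profit is
\[
1+\frac25t-\frac{2}{15}t(1+t)=1+\frac{4t-2t^2}{15}.
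\]
This exceeds $1$ and is strictly increasing on $(0,\frac12)$, so the supremum is not attained.

\end{document}
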